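# Size-extensive robust time integration of tree tensor networks for Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two basis-update & Galerkin (BUG) integrators of arbitrary order $p$ for linear Schrödinger equations on tree tensor networks. Their error bounds involve neither small singular values nor the norm of the Hamiltonian. We assume instead that the few-body interactions passing through any one vertex of the tree have bounded total strength. During a step, each basis moves with the Hamiltonian of its own subtree, and after a pre-computation all differential equations are solved in parallel. For $d$ sites, the error apart from rank truncation is $O(\sqrt d\,(h\log d)^p)$ on balanced binary trees, and $O(d\,h^p)$ for tensor trains with finite-range interactions. The first integrator admits long-range interactions and needs no assumption on normal components, but its ranks grow with the operator rank of the interaction. The second has ranks independent of the Hamiltonian and attains these rates, up to normal components, for finite-range interactions. In contrast, we prove for the transverse-field Ising chain that a method of any order needs at least a constant times $\sqrt d/m$ steps if it freezes bases of dimension $m$ during each step and is accurate at all intermediate times.

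## 1 Introduction

This paper concerns the time integration of tensor Schrödinger equations
$$
i\dot A(t)=HA(t),\qquad A(0)=A_0\in\mathbb C^{n_1\times\dots\times n_d},\tag{1.1}
$$
when the number $d$ of sites is large. Dynamical low-rank approximation [11] makes such problems tractable by evolving a tree tensor network in place of the full tensor. The factors of the network have small singular values, and so one needs integrators that are robust to them.

Robust methods for trees include the projector-splitting integrator [6], the augmented BUG integrator [5] and the parallel BUG integrator [4]. All three come with first-order bounds. Kusch [12] reached second order for the parallel matrix integrator by augmenting the bases before the step, and Kusch and Sulz [13] carried this pre-augmentation over to Tucker tensors and trees. For matrices, BUG integrators of any order are given in [10].

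The constants in these bounds depend on the Lipschitz constant of the vector field. For (1.1) this is $\|H\|$, which is proportional to $d$ for a spin chain. The bounds therefore say little about large networks, although these motivate the parallel integrators. We show that for BUG integrators this is partly a defect of the methods themselves, and we remove it. Our assumption is that the interactions through each vertex have bounded total strength.

- **Frozen bases need many steps.** Consider the Ising chain used as a test problem in [13]. If bases of dimension $m$ are kept fixed during each of $n$ steps, and the approximation is accurate throughout a short interval $[0,T]$, then $nm\ge cT\sqrt d$. Raising the order does not help (Theorem 5.1).
- **Moving bases avoid this.** We give a parallel integrator of order $p$ whose time discretization error falls below a fixed tolerance with $O(d^{1/(2p)}\log d)$ steps on a balanced binary tree. Pair interactions decaying like $|j-k|^{-a}$ with $a>2$ are allowed. The pre-augmentation multiplies the ranks by at most $(1+D)^p$, where $D$ is the operator rank of the interaction across an edge (Theorem 3.1).
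- **The ranks need not depend on the Hamiltonian.** For finite-range interactions, a second pre-augmentation gives the same rate with a rank factor of at most $e\,p!$. As in [13], normal components then enter the bound (Theorem 4.1).

Both theorems hold on arbitrary trees, with explicit constants. The factor $\sqrt d$ in the error cannot be improved at the ranks that the methods use (Proposition 5.2). We treat linear Hermitian problems only. As in [13], the truncation error enters additively, and we do not bound the ranks that a given tolerance produces.

Error bounds that are linear in $d$, called size-extensive, are familiar for methods that approximate the propagator itself. Examples are product formulas [7, 19] and the matrix product operators of Zaletel et al. [20] and Van Damme et al. [18]. The latter also point out that expansions in powers of $H$ scale badly with $d$. Mackay et al. [16] construct operator approximations of nearly optimal rank for short-range chains. In these approaches the bond dimension of the approximate propagator multiplies the rank of the state. The parallel method of Secular et al. [17] avoids this, but it inverts singular values. To our knowledge, no earlier robust dynamical low-rank integrator has an error bound that is at most linear in $d$. Our factor $\sqrt d$ is also smaller than the factor $d$ in the commutator bounds of [7].

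Several ingredients are borrowed. Moving a basis with the Hamiltonian of its subsystem is a standard gauge choice in MCTDH [1], and pre-augmentation comes from [12, 13]. Lemma 3.2 combines the a posteriori estimate for variational approximations [15, Ch. II.1] with the projection argument behind the hierarchical SVD [8]. Lemma 4.2 uses a commutator expansion of Lieb–Robinson type [14].

Section 2 fixes the notation and the assumptions. The two integrators and their error bounds are the subject of Sections 3 and 4. Section 5 contains the lower bounds.

## 2 Recap: Tree tensor networks and frozen bases

Fix a rooted tree with $N\ge2$ vertices. Its height is the largest distance of a vertex from the root. Each vertex $v$ carries a space $\mathbb C^{n_v}$, and $\mathcal V_S$ is the tensor product of these spaces over a vertex set $S$. In the format of [6, 13], the sites are the leaves and $n_v=1$ elsewhere. For a tensor train, the tree is a path whose vertices are the sites. We use the Euclidean norm for tensors and the spectral norm for operators, and we suppress identity factors.

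Removing an edge leaves two *branches* $\tau$ and $\tau^c$. The endpoint $v_\tau$ of the edge in $\tau$ is the *top* of $\tau$. The components of $\tau\setminus\{v_\tau\}$ are its *children*, and descendants are defined recursively. The $N-1$ branches that do not contain the root are the *subtrees*. The whole tree $\bar\tau$ has the root as its top.

The *range* of a tensor $Y$ on $\tau$ is the smallest subspace $\mathcal U\subset\mathcal V_\tau$ with $Y\in\mathcal U\otimes\mathcal V_{\tau^c}$. If all ranges have dimension at most $r$, then $Y$ is a tree tensor network of rank at most $r$. The range on $\tau$ lies in the tensor product of $\mathbb C^{n_{v_\tau}}$ and the ranges on the children. This gives the usual representation by connecting tensors.

Let $H=\sum_\alpha O_\alpha$, where $O_\alpha$ is Hermitian and acts on a nonempty vertex set $S_\alpha$. Let $X_\alpha$ be the smallest connected set containing $S_\alpha$. We assume the following.

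- **A1** For every vertex $v$, $\ \sum_{\alpha:\,v\in X_\alpha}\|O_\alpha\|\le J$.
- **A2** Every $X_\alpha$ has at most $\ell$ vertices.
- **A3** The initial network satisfies $\|Y^0\|\le1$ and $\|Y^0-A_0\|\le\delta$.

We write
$$
\Lambda=2\ell J,\qquad 
\nu=\begin{cases}\sqrt N&\text{if the height is at most }\ell,\\ N&\text{otherwise.}\end{cases}
$$
For a branch $\tau$, let $H_\tau$ be the sum of the terms with $S_\alpha\subset\tau$, and put $H_{\bar\tau}=H$. The interaction across the edge is
$$
W_\tau=H-H_\tau-H_{\tau^c}.
$$
Its terms satisfy $v_\tau,v_{\tau^c}\in X_\alpha$, so $\|W_\tau\|\le J$.

**Examples.** For a chain with bounded finite-range interactions in tensor train format, $J$ and $\ell$ are independent of $d$, and $\nu=d$.

Now place the sites in their natural order on the leaves of a balanced binary tree. Then $N=2d-1$, and for terms acting on boundedly many sites we can take $\ell=O(\log d)$ and $\nu=\sqrt N$. An interaction passing through an inner vertex straddles one of three cuts of the chain. Hence $J=O(1)$ for bounded finite-range interactions, and also for pair interactions bounded by $|j-k|^{-a}$ with $a>2$.

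**Frozen bases.** Suppose that the root has two children $\tau$ and $\tau^c$. During one step, the augmented integrators of [5, 13] evolve the solution in a fixed space $\mathcal U\otimes\mathcal U'$. The parallel integrators of [4, 13] assemble it in a fixed space
$$
\mathcal U\otimes\mathcal V_{\tau^c}+\mathcal V_\tau\otimes\mathcal U'.\tag{2.1}
$$
In all these cases $\mathcal U$ and $\mathcal U'$ have dimension at most $4r$. We say that a method *freezes bases of dimension $m$* if its approximation stays, throughout each step, in a space (2.1) with $\dim\mathcal U,\dim\mathcal U'\le m$.

## 3 Parallel integrator with moving bases

We describe and analyze a step that starts from a network $Y\neq0$ of rank at most $r$ with $\|Y\|\le1$. Time is shifted so that the step is $[0,h]$. By $\mathbf U^0_\tau$ we denote an orthonormal basis of the range of $Y$ on $\tau$.

### 3.1 Moving bases

A *moving basis* $\mathbf U_\tau(t):\mathbb C^{m_\tau}\to\mathcal V_\tau$ is defined recursively. Given moving bases of the children $\sigma$ of $\tau$, set
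$$
\mathbf E_\tau(t)=\mathbf I_{n_{v_\tau}}\otimes\bigotimes_\sigma\mathbf U_\sigma(t),\qquad
\mathbf K_\tau(t)=\mathbf E_\tau^*\Big(H_\tau-\sum_\sigma H_\sigma\Big)\mathbf E_\tau .\tag{3.1}
$$
Only terms with $v_\tau\in X_\alpha\subset\tau$ contribute to $\mathbf K_\tau$. Let $\mathbf Q_\tau$ be the unitary solution of $i\dot{\mathbf Q}_\tau=\mathbf K_\tau\mathbf Q_\tau$ with $\mathbf Q_\tau(0)=\mathbf I$. Choose a *constant* matrix $\mathbf G_\tau$ with orthonormal columns and define
$$
\widehat{\mathbf U}_\tau=\mathbf E_\tau\mathbf Q_\tau,\qquad
\mathbf C_\tau=\mathbf Q_\tau\mathbf G_\tau,\qquad
\mathbf U_\tau=\widehat{\mathbf U}_\tau\mathbf G_\tau=\mathbf E_\tau\mathbf C_\tau .\tag{3.2}
$$
Thus $\mathbf C_\tau$ is the matricized connecting tensor. All these matrices are analytic in $t$. We use the orthogonal projections
$$
\mathbf P_\tau=\mathbf U_\tau\mathbf U_\tau^*,\qquad
\boldsymbol\Pi_\tau=\widehat{\mathbf U}_\tau(\mathbf I-\mathbf G_\tau\mathbf G_\tau^*)\widehat{\mathbf U}_\tau^*=(\mathbf I-\mathbf P_\tau)\prod_\sigma\mathbf P_\sigma .
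$$
Every moving basis below is chosen such that $\mathbf P_\tau(0)Y=Y$. For the whole tree we use (3.1) and (3.2) with the vector $\mathbf G_{\bar\tau}=\mathbf E_{\bar\tau}(0)^*Y$.

The purpose of the construction is the identity
$$
\widehat{\mathbf U}_\tau^*\Big(H_\tau\widehat{\mathbf U}_\tau-i\tfrac{d}{dt}\widehat{\mathbf U}_\tau\Big)=0 .\tag{3.3}
$$
It follows by induction. If (3.3) holds for the children, then it also holds with $\mathbf U_\sigma$ in place of $\widehat{\mathbf U}_\sigma$. The product rule gives $\mathbf E_\tau^*(H_\tau\mathbf E_\tau-i\dot{\mathbf E}_\tau)=\mathbf K_\tau$. So the left side of (3.3) equals $\mathbf Q_\tau^*(\mathbf K_\tau\mathbf Q_\tau-i\dot{\mathbf Q}_\tau)=0$. In this way the large operator $H_\tau$ drops out of every Galerkin equation.

### 3.2 Formulation of the algorithm

Fix $p\ge1$. Suppose that each subtree has a decomposition $W_\tau=\sum_{\mu=1}^DL_\mu\otimes M_\mu$, with $L_\mu$ acting on $\tau$ and $M_\mu$ on $\tau^c$. For the Ising chain on the above binary tree, $D=2$. For low-rank representations of long-range interactions, see [2]. One step reads as follows.

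1. **Pre-augment** (leaves to root). For each subtree $\tau$, expand $\widehat{\mathbf U}_\tau^*L_\mu\widehat{\mathbf U}_\tau=\sum_jt^j\mathbf L_{\mu,j}$. Let $\mathcal F_0$ be the range of $\widehat{\mathbf U}_\tau(0)^*\mathbf U^0_\tau$, and let
$$
\mathcal F_k=\mathcal F_{k-1}+\sum_{\mu=1}^D\sum_{j=0}^{k-1}\mathbf L_{\mu,j}\,\mathcal F_{k-1-j},\qquad k=1,\dots,p.
$$
Choose $\mathbf G_\tau$ such that its range contains $\mathcal F_p$.

2. **Parallel time integration.** Let $\widetilde{\mathbf K}_\tau$ be the Taylor polynomial of $\mathbf K_\tau$ of degree $2p-1$. For all subtrees and for $\bar\tau$, solve the independent equations
$$
i\tfrac d{dt}\widetilde{\mathbf C}_\tau=\widetilde{\mathbf K}_\tau(t)\widetilde{\mathbf C}_\tau,\qquad\widetilde{\mathbf C}_\tau(0)=\mathbf G_\tau .
$$
Let $\widehat Y$ be the network with connecting tensors $\widetilde{\mathbf C}_\tau(h)$.

3. **Truncate** $\widehat Y$ with an error of at most $\vartheta$ and without increasing the norm, for example by the hierarchical SVD [8].

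The Taylor coefficients in steps 1 and 2 follow from (3.1) and (3.2) by recursion. They require only network contractions, carried out on truncated power series. No singular value is inverted, and additional columns in $\mathbf G_\tau$ do not affect the error bound.

Assign the weight $j+1$ to $\mathbf L_{\mu,j}$. Then $\mathcal F_k$ is spanned by the products of weight at most $k$ applied to $\mathcal F_0$. There are $D(1+D)^{w-1}$ products of weight $w\ge1$, so $m_\tau\le(1+D)^pr$ columns suffice.

### 3.3 Robust error bound

**Theorem 3.1.** *Assume A1–A3 and $\rho:=4\ell Jh\le1$. After $n$ steps of the integrator of Section 3.2, the error at $t_n=nh$ satisfies*
$$
\|Y^n-A(t_n)\|\le\delta+t_nJ\big(2\nu\rho^p+N\rho^{2p}\big)+n\vartheta .
$$

Since $N\rho^{2p}\le(\nu\rho^p)^2$, the leading term is $\nu\rho^p$. For the examples of Section 2 it is $O(d\,h^p)$ and $O(\sqrt d\,(h\log d)^p)$, respectively.

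The proof has four parts.

- Lemma 3.2 bounds the error by a sum of contributions from the edges.
- Lemma 3.3 shows that quantities attached to one edge vary at the rate $\Lambda$, however large $\|H\|$ is.
- Lemma 3.4 shows that the pre-augmentation makes the contribution of an edge $O(t^p)$.
- Lemma 3.5 allows us to add the contributions in quadrature.

In the local analysis, $A(t)$ denotes the exact solution with $A(0)=Y$.

A *model* $\mathcal S$ consists of pairwise disjoint branches with moving bases, which we call *maximal*, together with all their descendants. Let $\mathbf E_{\mathcal S}$ be the tensor product of the $\mathbf U_\tau$ of the maximal branches and the identity on the remaining vertices. The projections $\mathbf P_\tau$, $\tau\in\mathcal S$, commute, and their product is $\mathbf P_{\mathcal S}=\mathbf E_{\mathcal S}\mathbf E_{\mathcal S}^*$.

The Galerkin solution $Z_{\mathcal S}=\mathbf E_{\mathcal S}z$ is defined by $\mathbf P_{\mathcal S}(HZ_{\mathcal S}-i\dot Z_{\mathcal S})=0$ and $Z_{\mathcal S}(0)=Y$. By (3.3), this means
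$$
i\dot z=\mathbf E_{\mathcal S}^*\Big(H-\sum_{\tau\text{ maximal}}H_\tau\Big)\mathbf E_{\mathcal S}\,z .\tag{3.4}
$$
In particular, $\|Z_{\mathcal S}\|=\|Y\|$. The empty model gives $A(t)$. The model $\mathcal S_*$ of all subtrees gives the network $\bar Y(t)$ with connecting tensors $\mathbf C_\tau(t)$. For $\tau\in\mathcal S$ we define the *leak*
$$
g^{\mathcal S}_\tau(t)=\|\boldsymbol\Pi_\tau W_\tau Z_{\mathcal S}(t)\|\le J .
$$

**Lemma 3.2.** *The defect $R=HZ_{\mathcal S}-i\dot Z_{\mathcal S}$ satisfies $\|\boldsymbol\Pi_\tau R\|=g^{\mathcal S}_\tau$ for all $\tau\in\mathcal S$. If $\mathcal S'\subset\mathcal S$ is a model, then*
$$
\|Z_{\mathcal S}(t)-Z_{\mathcal S'}(t)\|\le\int_0^t\Big(\sum_{\tau\in\mathcal S\setminus\mathcal S'}g^{\mathcal S}_\tau(s)^2\Big)^{1/2}ds .
$$

*Proof.* Write $Z_{\mathcal S}=\mathbf U_\tau\zeta$. Then
$$
R=(H_\tau\mathbf U_\tau-i\dot{\mathbf U}_\tau)\zeta+\mathbf U_\tau(H_{\tau^c}\zeta-i\dot\zeta)+W_\tau Z_{\mathcal S}.
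$$
The projection $\boldsymbol\Pi_\tau$ annihilates the first term by (3.3), and the second because $\boldsymbol\Pi_\tau\mathbf U_\tau=0$. This proves the first claim.

We can pass from $\mathcal S$ to $\mathcal S'$ by deleting one maximal branch at a time. Deleting $\tau$ increases the projection by an operator that is at most $\boldsymbol\Pi_\tau$. Hence
$$
0\le\mathbf P_{\mathcal S'}-\mathbf P_{\mathcal S}\le\sum_{\tau\in\mathcal S\setminus\mathcal S'}\boldsymbol\Pi_\tau .
$$
The difference $e=Z_{\mathcal S}-Z_{\mathcal S'}$ lies in the range of $\mathbf P_{\mathcal S'}$, which is orthogonal to the defect of $Z_{\mathcal S'}$. Since $H$ is Hermitian and $\mathbf P_{\mathcal S}R=0$,
$$
\tfrac12\tfrac d{dt}\|e\|^2=\operatorname{Re}\langle e,iR\rangle\le\|e\|\,\|(\mathbf P_{\mathcal S'}-\mathbf P_{\mathcal S})R\|\le\|e\|\Big(\sum_{\tau\in\mathcal S\setminus\mathcal S'}\|\boldsymbol\Pi_\tau R\|^2\Big)^{1/2}.
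$$
Integration gives the second claim. ∎

We use the lemma in two ways. Number the subtrees so that children precede their parents, and let $\mathcal S_j=\{\tau_1,\dots,\tau_j\}$. Then $\tau_j$ is maximal in $\mathcal S_j$, and the triangle inequality gives
$$
\|\bar Y(t)-A(t)\|\le\sum_{j=1}^{N-1}\int_0^tg^{\mathcal S_j}_{\tau_j}\,ds .\tag{3.5}
$$
Taking $\mathcal S'=\emptyset$ instead gives
$$
\|\bar Y(t)-A(t)\|\le\sqrt N\int_0^t\max_\tau g_\tau^{\mathcal S_*}\,ds .\tag{3.6}
$$

For power series at $t=0$, write $f\ll\varphi$ if the coefficients satisfy $\|f_j\|\le\varphi_j$ for all $j$. This relation is compatible with sums, products and adjoints. If $f\ll\varphi$ and $f=O(t^k)$, then
$$
\|f(t)\|\le(2\Lambda t)^k\,\varphi\big(\tfrac1{2\Lambda}\big)\qquad\text{for }0\le2\Lambda t\le1 .\tag{3.7}
$$
Put
$$
q(t)=(1-\Lambda t)^{-1/(2\ell)},\qquad b(t)=Jq(t)^{2\ell}=\frac J{1-\Lambda t}.
$$
Then $\dot q=bq$. At $t=1/(2\Lambda)$ we have $b=2J$ and $bq\le\sqrt8\,J$.

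**Lemma 3.3.** *Every moving basis satisfies $\mathbf K_\tau\ll b$ and $\mathbf Q_\tau\ll q$, and the same holds for $\bar\tau$. Moreover, $\widehat{\mathbf U}_\tau^*W_\tau\widehat{\mathbf U}_\tau\ll b$. This remains true after a further compression with a moving basis of $\tau^c$.*

*Proof.* Let $O$ act on a connected set $X$ that contains $v_\tau$. A descendant $\sigma$ of $\tau$ with $v_\sigma\notin X$ is disjoint from $X$. Hence $\mathbf U_\sigma$ cancels against its adjoint in $\widehat{\mathbf U}_\tau^*O\widehat{\mathbf U}_\tau$. On each side of $O$ there remains one factor $\mathbf Q$ or $\mathbf C$ for each vertex of $X\cap\tau$. If these factors are $\ll q$, then
$$
\widehat{\mathbf U}_\tau^*O\widehat{\mathbf U}_\tau\ll\|O\|\,q^{2|X\cap\tau|}.\tag{3.8}
$$
The same bound holds for $\mathbf E_\tau^*O\mathbf E_\tau$, which involves only the factors of descendants.

By induction over the tree, A1 and A2 therefore give $\mathbf K_\tau\ll Jq^{2\ell}=b$. Comparing the coefficient recursions of $i\dot{\mathbf Q}_\tau=\mathbf K_\tau\mathbf Q_\tau$ and $\dot q=bq$ gives $\mathbf Q_\tau\ll q$. The remaining claims follow by applying (3.8) to the terms of $W_\tau$, on one or both sides of the edge. ∎

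**Lemma 3.4.** *Let the bases be those of Section 3.2, and let $\tau$ be maximal in a model $\mathcal S\subset\mathcal S_*$. Then $g^{\mathcal S}_\tau(t)\le\sqrt8\,J(2\Lambda t)^p$ for $2\Lambda t\le1$.*

*Proof.* Write $\mathbf E_{\mathcal S}=\mathbf U_\tau\otimes\mathbf E'$. The generator in (3.4) is the sum of $\mathbf E_{\mathcal S}^*W_\tau\mathbf E_{\mathcal S}$ and a Hermitian operator acting only on the second factor. Let $\boldsymbol\Phi(t)$ be the unitary propagator of the latter, and put $\mathbf T=\mathbf E'\boldsymbol\Phi$. Then $Z_{\mathcal S}=(\widehat{\mathbf U}_\tau\otimes\mathbf T)x$, where
$$
i\dot x=\mathbf G_\tau\mathbf G_\tau^*\sum_{j\ge0}t^j\,\mathbf T^*\mathbf W_j\mathbf T\,x,\qquad\mathbf W_j=\sum_\mu\mathbf L_{\mu,j}\otimes M_\mu .
$$
By Lemma 3.3, $\|\mathbf W_j\|\le b_j$. We expand $x=\sum_{w\ge0}x_w$ with $x_0=x(0)$ and
$$
x_w(t)=-i\sum_{j<w}\int_0^ts^j\,\mathbf G_\tau\mathbf G_\tau^*\,\mathbf T^*\mathbf W_j\mathbf T\,x_{w-1-j}(s)\,ds .
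$$
The isometry $\mathbf T$ acts only on the second factor. Induction on $w$ shows that $\|x_w(t)\|\le q_wt^w$, so the series converges. It also shows that the range of $x_w(t)$ on the first factor lies in $\mathcal F_w$ for $w\le p$. Now
$$
g^{\mathcal S}_\tau=\Big\|(\mathbf I-\mathbf G_\tau\mathbf G_\tau^*)\sum_{j,w}t^j\,\mathbf W_j\mathbf T\,x_w\Big\| .
$$
The terms with $j+w<p$ vanish, because $\mathbf L_{\mu,j}\mathcal F_w\subset\mathcal F_p$. The others are bounded by the part of order at least $p$ of the series $bq$. The claim follows from (3.7). ∎

**Lemma 3.5.** *If the height is at most $\ell$, then the bound of Lemma 3.4 holds for all $\tau\in\mathcal S_*$ with $\mathcal S=\mathcal S_*$.*

*Proof.* By (3.5) and Lemma 3.4, $\bar Y-A=O(t^{p+1})$. Both functions are analytic, so the defect of $\bar Y$ is $O(t^p)$. Lemma 3.2 gives $(g_\tau^{\mathcal S_*})^2=O(t^{2p})$, so far without control of the constant.

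To obtain the constant, write
$$
(g_\tau^{\mathcal S_*})^2=\sum_{\alpha,\beta}\big\langle\bar Y,\;O_\alpha\widehat{\mathbf U}_\tau(\mathbf I-\mathbf G_\tau\mathbf G_\tau^*)\widehat{\mathbf U}_\tau^*O_\beta\,\bar Y\big\rangle,
$$
where $\alpha$ and $\beta$ run over the terms of $W_\tau$. We count the time-dependent factors in one summand. By the argument for (3.8), the part inside $\tau$ contributes at most $2|X_\alpha\cap\tau|+2|X_\beta\cap\tau|$ factors. Outside $\tau$, all connecting tensors cancel except those at the vertices of $X_\alpha\cup X_\beta$ and of the path from $v_{\tau^c}$ to the root. Each of these occurs twice, and the path has at most $\ell$ vertices.

Altogether there are at most $6\ell$ factors, each $\ll q$. Thus
$$
(g_\tau^{\mathcal S_*})^2\ll J^2q^{6\ell}=J^2(1-\Lambda t)^{-3},
$$
and (3.7) yields $(g_\tau^{\mathcal S_*})^2\le8J^2(2\Lambda t)^{2p}$. ∎

*Proof of Theorem 3.1.* Use (3.6) and Lemma 3.5 if the height is at most $\ell$, and (3.5) and Lemma 3.4 otherwise. Since $\rho=2\Lambda h$,
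$$
\|\bar Y(h)-A(h)\|\le\frac{\sqrt8}{p+1}\,\nu Jh\rho^p\le2\nu Jh\rho^p .
$$
By Lemma 3.3 and (3.7), $\|\mathbf K_\tau-\widetilde{\mathbf K}_\tau\|\le2J(2\Lambda t)^{2p}$. Both matrices are Hermitian, so $\|\mathbf C_\tau(h)-\widetilde{\mathbf C}_\tau(h)\|\le Jh\rho^{2p}$. All connecting tensors have norm at most one as operators. Exchanging them one at a time gives
$$
\|\widehat Y-\bar Y(h)\|\le NJh\rho^{2p}.\tag{3.9}
$$
Truncation adds at most $\vartheta$. The norm of the numerical solution never increases, so these estimates apply in every step. Since the exact flow is unitary, the local errors and the initial error simply add. ∎

## 4 Pre-augmentation with ranks independent of the Hamiltonian

The pre-augmentation of Section 3 applies every operator $L_\mu$ separately. We now apply only their sum $W_\tau$, tested against a basis of the opposite branch. This is the role played by the matrix $\mathbf F\mathbf V^0$ in [13].

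### 4.1 Formulation of the algorithm

We construct moving bases of *levels* $k=0,\dots,p$ on all branches, including those that contain the root. Step 1 of Section 3.2 is replaced by the following.

1. **Level 0.** For every branch, choose $\mathbf G_\tau$ such that $\mathbf U_\tau(0)=\mathbf U^0_\tau$.

2. **Levels $k=1,\dots,p$.** Treat all branches $\tau$, children first. Form $\widehat{\mathbf U}_\tau$ from the level-$k$ bases of the children. Let $\mathbf B=\widehat{\mathbf U}_\tau\otimes\mathbf U_{\tau^c}$, where $\mathbf U_{\tau^c}$ has level $k-1$. Compute the Taylor coefficients $y_0,\dots,y_k$ of the solution of
$$
i\dot y=\mathbf B^*W_\tau\mathbf B\,y,\qquad y(0)=\mathbf B(0)^*Y .\tag{4.1}
$$
Regard them as matrices whose rows correspond to the columns of $\widehat{\mathbf U}_\tau$. Choose $\mathbf G_\tau$ such that its range contains the ranges of $y_0,\dots,y_k$.

Each level takes one sweep towards the root and one sweep back. The parallel time integration and the truncation are then performed with the level-$p$ bases of the subtrees.

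Since $y_0$ has rank at most $r$, it suffices to use $m_k$ columns at level $k$, where
$$
m_0=r,\qquad m_k=r+k\,m_{k-1}.
$$
Thus $m_1=2r$, $m_2=5r$, and $m_p\le e\,p!\,r$.

### 4.2 Robust error bound

Let $Z^k_\tau$ be the Galerkin solution of the model whose maximal branches are $\tau$, at level $k$, and $\tau^c$, at level $k-1$. We define
$$
\varepsilon_k=\max\big\|(\mathbf I-\mathbf P_\tau)(\mathbf I-\mathbf P_{\tau^c})\,HZ^k_\tau(t)\big\|,\tag{4.2}
$$
where the maximum is over all branches, all $t\in[0,h]$ and all steps taken.

The projection in (4.2) annihilates the tangent space at $Z^k_\tau$ of the manifold of networks with the same ranks. So $\varepsilon_k$ is at most the usual bound on the normal component of the vector field at networks of rank at most $m_k$. It measures only the part of that component belonging to one edge, across which $Z^k_\tau$ has rank at most $m_{k-1}$.

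We also need a measure of the interaction range. Put $\Omega_0(\tau)=\tau$. Let $\Omega_{j+1}(\tau)$ be the union of $\Omega_j(\tau)$ and all $S_\alpha$ that meet it. Define
$$
\omega=\max_\tau|\Omega_{2p}(\tau)\setminus\tau|,\qquad\kappa=2p\ell(p+\omega).
$$
For a chain with interaction range $R_0$, on either tree of Section 2, we have $\omega\le4pR_0$.

**Theorem 4.1.** *Assume A1–A3 and $\rho:=Jh\max\{4\ell,8\sqrt\kappa\}\le1$. After $n$ steps of the integrator of Section 4.1,*
$$
\|Y^n-A(t_n)\|\le\delta+t_nJ\big(14\nu\rho^p+N\rho^{2p}\big)+2\nu t_n\sum_{k=1}^p\rho^{p-k}\varepsilon_k+n\vartheta .
$$

For $p=2$, the terms $h^2$, $h\varepsilon_1$ and $\varepsilon_2$ correspond to those in [13]. For finite-range chains and fixed $p$, we have $\rho=O(h)$ for tensor trains and $\rho=O(h\log d)$ for balanced binary trees. For interactions of unbounded range the theorem still holds, but $\omega$ can be of order $N$.

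The difficulty is that a basis is built in one model and used in another. The two Galerkin solutions can be far apart in norm, because errors from all $N$ edges separate them. We show that the leak at an edge is affected only by nearby edges.

For a moving basis on $\tau$, let $\lambda_\tau(t)$ be its leak in the model consisting of $\tau$ and its descendants.

**Lemma 4.2.** *Let $\tau\in\mathcal S$. Let $\mathcal N(\tau)$ be the set of branches in $\mathcal S$ that meet $\Omega_{2p}(\tau)$ and are not contained in $\tau$. Then*
$$
|g^{\mathcal S}_\tau(t)-\lambda_\tau(t)|\le2J(2\Lambda t)^p+J\int_0^t\Big(\sum_{\sigma\in\mathcal N(\tau)}g^{\mathcal S}_\sigma(s)^2\Big)^{1/2}ds .
$$

*Proof.* The set $\mathcal S'=\mathcal S\setminus\mathcal N(\tau)$ is a model in which $\tau$ is maximal. By Lemma 3.2, $|g_\tau^{\mathcal S}-g_\tau^{\mathcal S'}|$ is bounded by the integral term. It remains to compare $g_\tau^{\mathcal S'}$ with $\lambda_\tau$.

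In each of the two models concerned, regard every maximal branch as a single site. The generator $\widehat H(s)$ of (3.4) is then a sum of terms acting on at most $\ell$ sites. By A1, the terms acting on any one site have total norm at most $J$.

Fix $t$. The squared leak equals $\langle z(t),Bz(t)\rangle$, where $B$ is the compression of $W_\tau\boldsymbol\Pi_\tau W_\tau$ at time $t$. The operator $B$ is a sum of terms of total norm at most $J^2$, each acting on at most $2\ell$ sites in $\Omega_1(\tau)$. We iterate the identity
$$
\langle z(t),Bz(t)\rangle=\langle z(0),Bz(0)\rangle+i\int_0^t\langle z(s),[\widehat H(s),B]z(s)\rangle\,ds
$$
until the remainder contains $2p$ commutators.

A $j$-fold commutator is a sum of operators that act on at most $(j+2)\ell$ sites, and their total norm is at most
$$
J^2\prod_{l=1}^j2(l+1)\ell J=J^2(j+1)!\,\Lambda^j .
$$
For $j<2p$, it involves only terms supported in $\Omega_{j+1}(\tau)\subset\Omega_{2p}(\tau)$. No maximal branch other than $\tau$ meets this set. These commutators are therefore the same in both models. So are their initial expectations, which equal those in $\mathbf U_\tau(0)^*Y$.

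Each of the two remainders is at most $(2p+1)J^2(\Lambda t)^{2p}$. Hence
$$
|g_\tau^{\mathcal S'}-\lambda_\tau|^2\le|(g_\tau^{\mathcal S'})^2-\lambda_\tau^2|\le(4p+2)J^2(\Lambda t)^{2p}\le4J^2(2\Lambda t)^{2p}.\qquad∎
$$

**Lemma 4.3.** *Let $\rho\le1$ be as in Theorem 4.1. Suppose that $\lambda_\sigma\le\bar\lambda$ on $[0,h]$ for all $\sigma\in\mathcal S$. If $\tau$ is maximal in $\mathcal S$, then on $[0,h]$*
$$
g^{\mathcal S}_\tau\le\tfrac87\bar\lambda+3J\rho^p,\qquad
\lambda_\tau\le g^{\mathcal S}_\tau+\tfrac\rho7\bar\lambda+3J\rho^p .\tag{4.3}
$$
*If $\mathcal S=\mathcal S_*$ and the height is at most $\ell$, then the first bound holds for every $\tau\in\mathcal S$.*

*Proof.* Put $w=2p\ell$ and $\theta=Jh\sqrt\kappa\le\rho/8$. Distinct branches of a model have distinct tops. For $\sigma\in\mathcal S$, the set $\mathcal N(\sigma)$ consists of two kinds of branches.

The first kind is disjoint from $\sigma$ and contains a vertex $u\in\Omega_{2p}(\sigma)\setminus\sigma$. Its top lies on the path from $u$ to $v_\sigma$, which has length at most $w$ by A2. There are thus at most $\omega w$ such branches, and their tops are within distance $w$ of $v_\sigma$.

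The second kind strictly contains $\sigma$. Since $\tau$ is maximal, such a branch is contained in $\tau$ or disjoint from it. In both cases its top lies on the path from $v_\sigma$ to $v_\tau$.

Let $\gamma_j$ be the maximum of $g^{\mathcal S}_\sigma(t)$ over $t\le h$ and all $\sigma\in\mathcal S$ whose top is within distance $jw$ of $v_\tau$. For these $\sigma$ and $j\le p$, we have $|\mathcal N(\sigma)|\le(p+\omega)w=\kappa$. Lemma 4.2 gives
$$
\gamma_j\le\bar\lambda+2J\rho^p+\theta\gamma_{j+1},\qquad j=1,\dots,p .
$$
Since $\gamma_{p+1}\le J$, it follows that
$$
\gamma_1\le\frac{\bar\lambda+2J\rho^p}{1-\theta}+\theta^pJ\le\tfrac87\bar\lambda+3J\rho^p .
$$
This proves the first bound. Lemma 4.2 also gives $\lambda_\tau\le g^{\mathcal S}_\tau+2J\rho^p+\theta\gamma_1$, which implies the second.

In the last case, every $\sigma$ has at most $\ell\le pw$ branches of the second kind, so $|\mathcal N(\sigma)|\le\kappa$. The maximum $\gamma$ of all leaks on $[0,h]$ then satisfies $\gamma\le\bar\lambda+2J\rho^p+\theta\gamma$, and the first bound follows. ∎

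**Lemma 4.4.** *In the model that defines $Z^k_\tau$, the leak at $\tau$ is at most $\sqrt8\,J\rho^k+\varepsilon_k$ on $[0,h]$.*

*Proof.* Write $Z=Z^k_\tau=\mathbf Bx$ and $\mathbf W=\mathbf B^*W_\tau\mathbf B$. By (3.4),
$$
i\dot x=\mathbf G_\tau\mathbf G_\tau^*\mathbf Wx,\qquad x(0)=y(0).
$$
Since $\mathbf G_\tau\mathbf G_\tau^*y_j=y_j$ for $j\le k$, the Taylor coefficients of $x$ and $y$ agree up to order $k$. By (4.1), the coefficient of $t^j$ in $\mathbf Wx$ is then $i(j+1)y_{j+1}$ for $j<k$. Hence $(\mathbf I-\mathbf G_\tau\mathbf G_\tau^*)\mathbf Wx=O(t^k)$. Lemma 3.3 shows that this function is $\ll bq$, so (3.7) gives
$$
\|\boldsymbol\Pi_\tau\mathbf P_{\tau^c}W_\tau Z\|=\|(\mathbf I-\mathbf G_\tau\mathbf G_\tau^*)\mathbf Wx\|\le\sqrt8\,J\rho^k .
$$
For the remaining part, note that $(\mathbf I-\mathbf P_{\tau^c})H_\tau Z=0$ and $(\mathbf I-\mathbf P_\tau)H_{\tau^c}Z=0$. Therefore
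$$
\|\boldsymbol\Pi_\tau(\mathbf I-\mathbf P_{\tau^c})W_\tau Z\|\le\|(\mathbf I-\mathbf P_\tau)(\mathbf I-\mathbf P_{\tau^c})HZ\|\le\varepsilon_k .\qquad∎
$$

*Proof of Theorem 4.1.* Let $\bar\lambda_k$ be the maximum of $\lambda_\tau(t)$ over $t\le h$ and all bases of level $k$. Then $\bar\lambda_0\le J$.

Apply the second bound of (4.3) to the model of Lemma 4.4, which contains only bases of levels $k$ and $k-1$. Since $\rho\le1$ and $k\le p$, we obtain
$$
\bar\lambda_k\le6J\rho^k+\varepsilon_k+\tfrac\rho7(\bar\lambda_k+\bar\lambda_{k-1}).
$$
Hence $\bar\lambda_k\le7J\rho^k+\tfrac76\varepsilon_k+\tfrac\rho6\bar\lambda_{k-1}$, and by induction
$$
\bar\lambda_p\le9J\rho^p+\tfrac76\sum_{k=1}^p\rho^{p-k}\varepsilon_k .
$$
Now use the first bound of (4.3) in (3.5), or in (3.6) if the height is at most $\ell$. This yields
$$
\|\bar Y(h)-A(h)\|\le\nu h\Big(14J\rho^p+2\sum_{k=1}^p\rho^{p-k}\varepsilon_k\Big).
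$$
Estimate (3.9) holds for any moving bases, and the errors are summed as in the proof of Theorem 3.1. ∎

### 4.3 Properties

**Norm conservation.** The matrices $\widetilde{\mathbf K}_\tau$ are Hermitian. So the connecting tensors of the subtrees keep orthonormal columns, and the tensor at the root keeps its norm. Both integrators therefore satisfy $\|\widehat Y\|=\|Y\|$ for every step size. Unlike the augmented integrator of [13], they are not designed to conserve energy.

**Exactness without interactions.** If every term acts on a single vertex, then all $W_\tau$ vanish and all $\mathbf K_\tau$ are constant. By Lemma 3.2, both integrators are exact before truncation, for every step size.

## 5 Lower bounds

### 5.1 Frozen bases on the Ising chain

Consider
$$
H=-\sum_{k=1}^d\sigma_x^{(k)}-\xi\sum_{k=1}^{d-1}\sigma_z^{(k)}\sigma_z^{(k+1)},\qquad A_0=\binom10^{\otimes d},\qquad0\le\xi\le1 .
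$$
The case $\xi=1$ is the test problem of [13]. Split the sites into two sets $\tau$ and $\tau^c$, each with at least $d/3$ elements.

**Theorem 5.1.** *Let $\dim\mathcal U,\dim\mathcal U'\le m$. The set of times $t\in[0,1/72]$ at which $A(t)$ is within distance $1/2$ of the space (2.1) has measure at most $80\pi m/\sqrt d$.*

*Consequently, suppose that a method freezes bases of dimension $m$ and has error at most $1/2$ at all times in $[0,T]$, where $T\le1/72$. Then its number $n$ of steps satisfies*
$$
nm\ge\frac{T\sqrt d}{80\pi}.
$$

*Proof.* We use a magnetization as a clock: its mean moves at a speed of order $d$, while its standard deviation is $O(\sqrt d)$.

The terms of $H$ acting on one site have total norm at most $3$. Let $O$ act on one site with $\|O\|\le1$. By induction, its $j$-fold commutator with $H$ is a sum of operators on at most $j+1$ sites, with total norm at most $6^jj!$.

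Let $\Sigma=\sum_{k\in\tau}\sigma_y^{(k)}$ and $\mu(t)=\langle A(t),\Sigma A(t)\rangle$. The expectation of each $\sigma_y^{(k)}$ has derivative $2$ at $t=0$, and its second derivative is bounded by $72$. Hence $\dot\mu\ge d/3$ on $[0,1/72]$.

Let $\pi_k$ project site $k$ onto its initial state, and put $\Sigma(t)=e^{itH}\Sigma e^{-itH}$. On the same interval,
$$
\|[\Sigma(t),\pi_k]\|=\|[\Sigma,e^{-itH}\pi_ke^{itH}]\|\le\sum_{j\ge0}2(j+1)(6t)^j\le3 .
$$
As in the Efron–Stein inequality [9], we use $\mathbf I-A_0A_0^*\le\sum_k(\mathbf I-\pi_k)$. It gives
$$
\|(\Sigma-\mu(t))A(t)\|^2\le\sum_k\|(\mathbf I-\pi_k)\Sigma(t)A_0\|^2=\sum_k\|[\Sigma(t),\pi_k]A_0\|^2\le9d .
$$
Put $\Gamma(t)=\mathbf I+(\Sigma-\mu(t))^2/d$, so that $\|\Gamma^{1/2}A\|^2\le10$. For a unit vector $u\in\mathcal V_\tau$, it follows that
$$
\|(u^*\otimes\mathbf I)A(t)\|^2\le10\,u^*\Gamma(t)^{-1}u .
$$
Diagonalizing $\Sigma$ and using $\mu$ as the integration variable, we find
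$$
\int_0^{1/72}\Gamma(t)^{-1}dt\le\frac3d\int_{\mathbb R}\frac{ds}{1+s^2/d}=\frac{3\pi}{\sqrt d}.
$$
The projection $\mathbf P$ onto $\mathcal U$ thus satisfies $\int_0^{1/72}\|\mathbf PA\|^2dt\le30\pi m/\sqrt d$. The same argument applies to the projection $\mathbf P'$ onto $\mathcal U'$.

If $A(t)$ is within $1/2$ of (2.1), then $\|(\mathbf I-\mathbf P)(\mathbf I-\mathbf P')A\|^2\le1/4$. Hence $\|\mathbf PA\|^2+\|\mathbf P'A\|^2\ge3/4$. This can hold only on a set of measure at most $\frac43\cdot60\pi m/\sqrt d$. The second claim follows by summing over the steps. ∎

The theorem allows any rule for choosing the bases, but it does require accuracy between the grid points. For the parallel integrators of [4, 13], the space (2.1) does not depend on $h$, so an intermediate value is just the result of a shorter step. The theorem makes no statement about projector splitting, whose bases change within a step.

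To compare with Theorem 3.1, take $\xi=1$, $p=2$ and $h=d^{-1/4}/\log d$ on a balanced binary tree. One step of Section 3.2 has rank at most $9$ and, before truncation, error $O(h)$ throughout $[0,h]$. Frozen bases need $nm\ge c\,d^{1/4}/\log d$ on this interval. For $\xi=0$, one step of rank one is exact, while the lower bound is unchanged.

### 5.2 Optimality of the square root

Let $d$ be a power of two, and let $L=\operatorname{diag}(a_1,\dots,a_{p+2})$ with distinct real entries. On the balanced binary tree, consider
$$
H=\sum_{k=1}^{d/2}L^{(2k-1)}L^{(2k)},\qquad A_0=u^{\otimes d},\qquad u=\frac{(1,\dots,1)^\top}{\sqrt{p+2}} .
$$
With the minimal choice of $\mathbf G_\tau$, both pre-augmentations give leaf bases contained in the span of $u,Lu,\dots,L^pu$. The leaf ranks are therefore at most $p+1$.

**Proposition 5.2.** *There are $c,h_0>0$, independent of $d$, such that every tensor $Z$ with leaf ranks at most $p+1$ satisfies*
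$$
\|Z-A(h)\|\ge c\min\{1,\sqrt d\,h^{p+1}\}\qquad\text{for }0<h\le h_0 .
$$

*Proof.* The solution is a tensor product of $d/2$ copies of the matrix with entries $e^{-iha_ja_k}/(p+2)$. By Taylor expansion, the $j$th singular value of this matrix is $O(h^{j-1})$. Its determinant is asymptotic to a nonzero multiple of $h^{(p+1)(p+2)/2}$, because the Vandermonde determinant of the $a_j$ does not vanish. Hence its smallest singular value satisfies $s\ge c'h^{p+1}$ for small $h$.

Apply to $A(h)$ the projections onto the ranges of $Z$ on all odd leaves. They fix $Z$, and they leave at most $(1-s^2)^{d/2}$ of the squared norm of $A(h)$. Thus
$$
\|Z-A(h)\|^2\ge1-(1-s^2)^{d/2}\ge1-e^{-ds^2/2},
$$
which proves the claim. ∎

On balanced binary trees, the local error bound $O(\sqrt d\,h\,(h\log d)^p)$ behind Theorem 3.1 is therefore optimal up to logarithmic factors, among all approximations with the ranks used in this example.

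## References

[1] M. H. Beck, A. Jäckle, G. A. Worth, H.-D. Meyer, The multiconfiguration time-dependent Hartree (MCTDH) method: a highly efficient algorithm for propagating wavepackets. Phys. Rep. 324 (2000).

[2] G. Ceruti, D. Kressner, D. Sulz, Low-rank tree tensor network operators for long-range pairwise interactions. arXiv:2405.09952.

[3] G. Ceruti, J. Kusch, C. Lubich, A rank-adaptive robust integrator for dynamical low-rank approximation. BIT 62 (2022).

[4] G. Ceruti, J. Kusch, C. Lubich, D. Sulz, A parallel basis update and Galerkin integrator for tree tensor networks. arXiv:2412.00858.

[5] G. Ceruti, C. Lubich, D. Sulz, Rank-adaptive time integration of tree tensor networks. SIAM J. Numer. Anal. 61 (2023). For the matrix case, see [3].

[6] G. Ceruti, C. Lubich, H. Walach, Time integration of tree tensor networks. SIAM J. Numer. Anal. 59 (2021).

[7] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, S. Zhu, Theory of Trotter error with commutator scaling. Phys. Rev. X 11, 011020 (2021).

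[8] L. Grasedyck, Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl. 31 (2010).

[9] B. Efron, C. Stein, The jackknife estimate of variance. Ann. Statist. 9 (1981).

[10] C. D. Hauck, J. Kusch, S. Schotthöfer, High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749.

[11] O. Koch, C. Lubich, Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl. 29 (2007).

[12] J. Kusch, Second-order robust parallel integrators for dynamical low-rank approximation. BIT 65, 31 (2025).

[13] J. Kusch, D. Sulz, Robust second-order time integration of tree tensor networks. arXiv:2610.11747.

[14] E. H. Lieb, D. W. Robinson, The finite group velocity of quantum spin systems. Commun. Math. Phys. 28 (1972).

[15] C. Lubich, From Quantum to Classical Molecular Dynamics: Reduced Models and Numerical Analysis. European Mathematical Society (2008).

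[16] H. Mackay, D. Kim, T. V. Vu, T. Kuwahara, Optimal low-rank compression of quantum dynamics. arXiv:2609.27497.

[17] P. Secular, N. Gourianov, M. Lubasch, S. Dolgov, S. R. Clark, D. Jaksch, Parallel time-dependent variational principle algorithm for matrix product states. Phys. Rev. B 101, 235123 (2020).

[18] M. Van Damme, J. Haegeman, I. McCulloch, L. Vanderstraeten, Efficient higher-order matrix product operators for time evolution. arXiv:2302.14181.

[19] G. Vidal, Efficient simulation of one-dimensional quantum many-body systems. Phys. Rev. Lett. 93, 040502 (2004).

[20] M. P. Zaletel, R. S. K. Mong, C. Karrasch, J. E. Moore, F. Pollmann, Time-evolving a matrix product state with long-ranged interactions. Phys. Rev. B 91, 165112 (2015).
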